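# OPTIMAL RANKING GUARANTEES FOR GRID SURROGATES IN SEQUENTIAL EXPERIMENTAL DESIGN VIA SOFT ROUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A designer who tunes a mechanism by experiment can score each experiment by its information about the optimal mechanism parameter. When the objective is evaluated only on a grid of mesh $h$, the resulting scores should still rank the experiments correctly. The existing guarantee resolves information gaps of order $h^2$. It assumes that the grid maximizer is the rounded true maximizer, and that every posterior has a Lipschitz density bounded away from zero. We prove a ranking inequality that needs neither assumption and contains that guarantee as a special case. It applies to a randomized rounding of any approximate maximizer, under an arbitrary posterior. For objectives of smoothness $s\ge2$ with quadratic growth, and experiments of regularity $L$, it resolves gaps of order $Lh^{s-1}$ from the same grid evaluations. No method using these evaluations achieves a better order. We also show that the unmodified grid maximizer can reverse a ranking at every mesh, and we give conditions under which it is reliable.

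## 1 INTRODUCTION

The best reserve price or bid fee in an auction depends on how bidders behave, and observing them is expensive. It is therefore natural to run the experiment that is most informative about the optimal parameter. Anonymous (2026) develops this idea as the Mechanism Uncertainty-First Strategy (**MUFS**). For tractability, **MUFS** replaces the optimal parameter by the best point of a grid. Proposition 1 of that paper shows that this replacement preserves rankings whose gaps exceed a constant times $h^2$.

The proposition rests on two restrictive assumptions. First, the best grid point must be the midpoint of the cell containing the optimum. This already fails for quadratic objectives with a cross term. Second, the posteriors of the optimum must have Lipschitz densities with a positive lower bound. Appendix A.3 of that paper notes that sequential updating can destroy this property. Moreover, the optimum typically has no density when there are fewer behavioral parameters than mechanism parameters.

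Without the first assumption, the grid maximizer is not a function of the optimum. It also depends on features such as the curvature of the objective, so an irrelevant experiment can receive a high score. We control this spurious information by rounding an approximate optimum at random, with probabilities whose square roots vary slowly.

We make three contributions. **(i) A Ranking Inequality for Every Posterior**: Theorem 1 bounds both the information lost and the spurious information gained, with explicit constants. **(ii) The Optimal Resolution**: Theorem 2 shows that the smallest gap that can always be resolved from grid values has order $Lh^{s-1}$. Corollary 1 carries the guarantee through sequential updating. **(iii) An Analysis of the Unmodified Surrogate**: Theorem 3 gives guarantees for the grid maximizer without the cell assumption. Section 5 shows that this assumption cannot simply be deleted.

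## 2 RELATED WORK

**Goal-Oriented Experimental Design** Information about a maximizer is the criterion of entropy search (Hennig and Schuler, 2012) and an instance of goal-oriented design (Zhong et al., 2026). The closest result to ours is Proposition 1 of Anonymous (2026), restated in Section 3.

**Entropy under Quantization** Kostina (2017) and Pichler et al. (2020) give nonasymptotic bounds for quantizing regular and Lipschitz densities, respectively. Cont and Heidari (2026, Lemma 5.4) bound the entropy error by $h^2J/(2\pi^2)$, where $J$ is the Fisher information. Their lemma already weakens the density assumption of Anonymous (2026) and removes a factor of the dimension. We reuse their argument and do not claim those two gains. These results all quantize the target itself and require it to have a density. We allow a target that is known only approximately and may have a singular law.

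**Stability of Information** Entropy is continuous in Wasserstein distance between two regular densities (Otto and Villani, 2000; Polyanskiy and Wu, 2016), but a computed maximizer need not have a density. Duong et al. (2022) bound the effect of a likelihood perturbation on information gain, and one step of our proof resembles their Lemma 3.7. Their perturbation term is multiplied by the root of a second moment of the information density. Ours is multiplied by the root of the quantization loss, which tends to zero. This is what yields the optimal rate.

**Borrowed Techniques** Squared-cosine weights are familiar from IMS localization (Cycon et al., 1987) and from bounded noise of least Fisher information (Farokhi and Sandberg, 2018). Locating a maximum by a local polynomial is standard (Belitser et al., 2012), as is the stability of maximizers under quadratic growth (Bonnans and Shapiro, 2000). Our lower bound combines fooling functions (Traub et al., 1988) with a quantile coupling.

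## 3 PROBLEM FORMULATION

**Behavioral Model and Experiments** Fix a round, and condition all probabilities on the data collected so far. Let $\theta$ denote the behavioral model together with its parameter. The mechanism parameter ranges over a compact box $\mathcal Z\subset\mathbb R^d$ of volume $|\mathcal Z|$. The objective $f_\theta:\mathcal Z\to\mathbb R$ has a unique maximizer $Z$. An experiment $e$ has outcome $Y=Y_e$ and value
$$U(e)=I(Z;Y_e),$$
which we assume finite. Write $P_z$ for the law of $Y$ given $Z=z$. All spaces are standard Borel, logarithms are natural, and ties are broken measurably.

**Surrogates and Resolution** A *surrogate* is a finite-valued variable $W$ that is independent of $Y_e$ given $\theta$. Its score is $U_W(e)=I(W;Y_e)$. It has *resolution* $\varepsilon$ if
$$U(e)-U(e')>\varepsilon\quad\Longrightarrow\quad U_W(e)>U_W(e').$$
Any maximizer of $U_W$ is then $\varepsilon$-optimal for $U$, even over an infinite set of experiments.

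Tile $\mathcal Z$ by cubes of side $h$. Let $\Lambda_h$ be the set of their midpoints, let $Q_h(z)$ be the midpoint of the cell containing $z$, and let $\tilde Z$ maximize $f_\theta$ over $\Lambda_h$. Anonymous (2026) assumes:

- **(C)** $\tilde Z=Q_h(Z)$.
- **(D)** Every posterior density $p(z\mid y,e)$ is $G$-Lipschitz and at least $m>0$ on $\mathcal Z$.

Ranking by expected posterior entropy is equivalent to ranking by information. In our terms, Proposition 1 of that paper says that under (C) and (D), $\tilde Z$ has resolution
$$\frac{d}{24}\,\frac{G^2|\mathcal Z|}{m}\,h^2.\tag{1}$$

**Regular Experiments** An experiment is *$L$-regular* if at least one of the following holds.

- **(R1)** $\mathrm{KL}(P_z\|P_{z'})\le L^2|z-z'|^2$ for all $z,z'$ in a set that contains $Z$ almost surely.
- **(R2)** The posterior densities have square roots in the Sobolev space $H^1$ of the interior of $\mathcal Z$, and $4\,\mathbb E\int_{\mathcal Z}|\nabla_z\sqrt{p(z\mid Y)}|^2dz\le L^2$.

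Condition (D) implies (R2) with $L^2=G^2|\mathcal Z|/m$. Condition (R1) allows $Z$ to have any law, including one with atoms or one supported on a curve.

**Smooth Objectives** For real $s\ge2$, put $k=\lceil s\rceil-1$. The class $\mathcal F_s(\mu,\beta)$, with $\mu>0$, consists of the $C^k$ functions $f$ on $\mathcal Z$ such that:

- $\nabla f$ is $\beta$-Lipschitz;
- the $k$th derivative is $(s-k)$-Hölder with constant $\beta$;
- the maximizer $z$ satisfies $f(z)-f(x)\ge\frac\mu2|x-z|^2$ for all $x\in\mathcal Z$.

Concavity is not required, and the maximizer may lie on the boundary.

## 4 OUR FRAMEWORK

We first analyze the rounding of an arbitrary approximate maximizer. We then compute one from grid values and show that the resulting resolution is optimal. Finally, we return to the unmodified surrogate.

### 4.1 A RANKING INEQUALITY VIA SOFT ROUNDING

**Soft Rounding** Let $X=X(\theta)\in\mathcal Z$ satisfy $|X-Z|_\infty\le\delta$. Choose a mesh $\rho$ and a width $r>0$ with $r+\delta\le\rho/2$. Round the coordinates of $X$ independently to obtain $W\in\Lambda_\rho$, as follows. If $X_j=b+t$, where $b$ is an interior cell boundary and $|t|<r$, choose the midpoint just above $b$ with probability
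$$\sin^2\frac{\pi(t+r)}{4r},$$
and otherwise choose the midpoint just below. In all other cases, choose the midpoint of the interval containing $X_j$. We also allow $r=\delta=0$, which gives $W=Q_\rho(Z)$.

Let $K(x,i)$ be the probability that $x$ is rounded to $i$. Let $\bar K(z,i)$ be its supremum over $x\in\mathcal Z$ with $|x-z|_\infty\le\delta$. Define
$$\eta=\frac{\pi\sqrt d\,\delta}{2r},\qquad \ell=\rho+2r+2\delta,\qquad 
\omega(e)=\inf_{(q_i)}\sum_{i\in\Lambda_\rho}\mathbb E\big[\bar K(Z,i)\,\mathrm{KL}(P_Z\|q_i)\big].$$
Here the $q_i$ range over outcome distributions, and $\eta=0$ if $r=\delta=0$. The quantity $\omega(e)$ measures the loss from quantizing the true optimum with slightly overlapping cells. It does not depend on how the error $X-Z$ varies with $\theta$. The following theorem is proved in Appendix A.1.

**Theorem 1.** *For every posterior, every objective and every experiment,*
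$$-\omega(e)-2\eta\sqrt{\omega(e)}\;\le\;U_W(e)-U(e)\;\le\;\eta^2.\tag{2}$$
*Consequently,*
$$U(e)-U(e')>\big(\sqrt{\omega(e)}+\eta\big)^2\quad\Longrightarrow\quad U_W(e)>U_W(e').\tag{3}$$
*The loss $\omega(e)$ satisfies the following bounds.*

*(a) Under (R1), $\omega\le2^dd\,L^2\ell^2$. Under (R2), $\omega\le2^dL^2\ell^2/(2\pi^2)$. The factors $2^d$ can be omitted if $r=\delta=0$.*

*(b) Under (D), $\omega\le c_d\,(G^2|\mathcal Z|/m)\,\ell^2(\ell/\rho)^d$, where $c_d=\min\{d/24,\,1/(2\pi^2)\}$.*

*(c) If the posterior densities are $G$-Lipschitz, with no lower bound, then $\omega\le\sqrt d\,G|\mathcal Z|\,\ell\,(\ell/\rho)^d$.*

Under (C), the choice $\rho=h$, $r=\delta=0$ gives $W=\tilde Z$. Thus (3) and part (b) contain the guarantee (1). Note also that (3) involves only the loss of the better experiment.

### 4.2 THE OPTIMAL RESOLUTION FROM GRID VALUES

From now on, $\mathcal Z=[0,1]^d$ and $h=1/n$. We obtain $X$ by interpolating the grid values near $\tilde Z$ and maximizing the interpolant. This requires no further evaluation of $f_\theta$. Appendix A.2 proves the following result.

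**Theorem 2.** *Let $s\ge2$ and $L\ge1$. In parts (a) and (b), suppose that $f_\theta\in\mathcal F_s(\mu,\beta)$ for every $\theta$ and that the experiments are $L$-regular. The constants $c,C>0$ depend only on $d,s,\mu,\beta$.*

*(a) If $Lh^{s-1}\le c$, a surrogate computed from the values of $f_\theta$ on $\Lambda_h$ has resolution $CLh^{s-1}$. Given $L$, its construction does not depend on the posterior or the experiments.*

*(b) If $s\ge3$ and $h\le c$, there is such a surrogate with values in $\Lambda_h$ itself and resolution $CL^2h^2$. If $s>3$ and (D) holds, there is one with values in $\Lambda_h$ and resolution $c_dG^2h^2/m+o(h^2)$.*

*(c) There is $c'=c'(d,s)>0$ with the following property. If $Lh^{s-1}\le c'$, there are two problems with the same law of $\theta$ and the same two experiments such that:*

- *their objectives lie in $\mathcal F_s(1,3)$ and agree on $\Lambda_h$ for every $\theta$;*
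- *both satisfy (D) with $m=1/2$ and $G=L/2$, so the experiments are $L$-regular;*
- *$U(e_1)-U(e_2)\ge c'Lh^{s-1}$ in the first, and $U(e_2)-U(e_1)\ge c'Lh^{s-1}$ in the second.*

*For $s\ge3$, this remains true with any set of $n^d$ evaluation points in place of $\Lambda_h$.*

A method that sees the objectives only at the evaluation points cannot distinguish the two problems in (c), even with unlimited computation. The optimal resolution is therefore $\Theta(Lh^{s-1})$.

In particular, once (C) is dropped, the order $h^2$ in (1) is attainable over these classes exactly when $s\ge3$. It can be improved whenever $s>3$. Resolving a gap $\Delta$ takes order $(L/\Delta)^{d/(s-1)}$ evaluations per objective, compared with order $\Delta^{-d/2}$ in (1).

**Sequential Updating** Regularity can be checked before any data are collected.

**Corollary 1.** *Suppose that $\theta=(z,w)$, where $z$ is the optimum, and that outcomes are conditionally independent given $\theta$ and the chosen experiments. Let $z$ have an arbitrary prior on a set $\mathcal Z_0\subset\mathcal Z$. Suppose that the conditional prior density of $w$ and the likelihood satisfy*
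$$p(w\mid z)\le \exp(L_0|z-z'|)\,p(w\mid z'),\qquad p(y\mid e,z,w)\le \exp(L_1|z-z'|)\,p(y\mid e,z',w)$$
*for all $z,z'\in\mathcal Z_0$, where $L_1\ge1$. Then in round $t$, after any history for which the posterior is defined, every experiment satisfies (R1) with $L=2(L_0+tL_1)$. If the likelihood does not depend on $w$, one can take $L=L_1$ in every round.*

Theorem 2(a) therefore applies however concentrated the posterior becomes. The history may even come from a model outside the candidate pool.

### 4.3 GUARANTEES FOR THE UNMODIFIED SURROGATE

We next consider $\tilde Z$ itself, without (C). Write $A_\theta=-\nabla^2f_\theta(Z)$. The proof is in Appendix A.3.

**Theorem 3.** *Suppose that $f_\theta\in\mathcal F_3(\mu,\beta)$ for every $\theta$.*

*(a) If $Z$ has a density and $I(\theta;Y_e)<\infty$, then $U_{\tilde Z}(e)\to U(e)$ as $h\to0$. Hence all strict rankings among finitely many such experiments are preserved for small $h$.*

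*(b) If (D) holds and every $A_\theta$ is diagonal, as is automatic for $d=1$, then $|U_{\tilde Z}(e)-U(e)|\le Ch^2$, where $C=C(d,\mu,\beta,G,m)$.*

*(c) Suppose that $\theta=(z,w)$ ranges over a product $\mathcal Z\times\mathcal W$, with $z$ the optimum, and that $(\theta,Y_e)$ has density $p_0(z)p(w,y\mid z)$. Assume that:*

- *the first two $z$-derivatives of $\log p(w,y\mid z)$ are bounded by $M$;*
- *$A_{(z,w)}$ is $M$-Lipschitz in $z$;*
- *$p_0$, extended by zero, has $\sqrt{p_0}\in H^1(\mathbb R^d)$.*

*Then $|U_{\tilde Z}(e)-U(e)|\le C(1+J_0)h^2$, where $J_0=4\int|\nabla\sqrt{p_0}|^2$ and $C=C(d,\mu,\beta,M)$.*

## 5 EXAMPLES

Two exact calculations show why $\tilde Z$ must be modified in general.

**Common Setup** Let $d=2$ and $\theta=(Z,S)$, where $S$ is a fair sign independent of $Z$, and $Z_1$ is uniform on $[0,1]$. Each objective is either $-|x-Z|^2$ or $-\Gamma(x-Z)$, where
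$$\Gamma(u)=u_1^2+u_1u_2+u_2^2.$$
Both belong to $\mathcal F_s(1,3)$ for every $s$. Put $u=(Z-Q_h(Z))/h$. Under $-\Gamma$, the right-hand neighbor of $Q_h(Z)$ beats $Q_h(Z)$ exactly when $2u_1+u_2>1$.

Experiment $e_1$ reveals $S$, so $U(e_1)=0$. Experiment $e_2$ returns a sign with conditional mean $(2Z_1-1)/100$. A sign of mean $t$ has divergence between $t^2/2$ and $t^2$ from a fair sign. Therefore
$$U(e_2)\ge\frac1{60000},\qquad U_{\tilde Z}(e_2)\le I(\theta;Y_{e_2})\le\frac1{30000}.$$
Let $\tau$ be the total variation distance between the laws of $\tilde Z$ given $S=1$ and given $S=-1$. Pinsker's inequality gives $U_{\tilde Z}(e_1)\ge\tau^2/2$. Thus $\tilde Z$ prefers the useless experiment whenever $\tau\ge1/64$.

### 5.1 FAILURE UNDER THE DENSITY ASSUMPTION

Let $Z$ be uniform on the square and let $n$ be even. Index the cells by $\{1,\dots,n\}^2$, and mark those with both indices odd. Use $-\Gamma$ exactly when $S=-1$ and $Z$ lies in a marked cell. Condition (D) holds with $m=0.99$ and $G=0.02$.

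We have $\Gamma(v)\ge\frac34|v|_\infty^2$ for all $v$, and $\Gamma(u)\le\frac34$. Hence $|\tilde Z-Z|_\infty\le h$, so the maximizer never moves from one marked cell to another. The region $2u_1+u_2>1$ occupies $1/16$ of a cell. The probability that $\tilde Z$ is marked is therefore $1/4$ given $S=1$, and at most $15/64$ given $S=-1$.

Thus $\tau\ge1/64$. For every even $n$ we obtain a reversed ranking, with $m$, $G$ and the true gap independent of $n$.

### 5.2 ONE PROBLEM THAT FAILS AT EVERY MESH

Let $Z=(T,T)$ with $T$ uniform on $[0,1]$, and use $-\Gamma$ exactly when $S=-1$. There are two candidate models, one scalar behavioral parameter and two mechanism parameters, as in the pay-per-bid study of Anonymous (2026).

Here $u=(t,t)$, and $Q_h(Z)$ is the best diagonal grid point under either objective. Given $S=1$, the point $\tilde Z$ is on the diagonal almost surely. Given $S=-1$, it is off the diagonal whenever $|t|>1/3$ and the corresponding horizontal neighbor exists. Hence $\tau\ge\frac13(1-\frac1n)\ge\frac16$, and the ranking is reversed for every $n\ge2$.

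Both experiments satisfy (R1) with $L=1$, so the surrogate of Theorem 2 ranks them correctly for all large $n$.

## 6 CONCLUSION

Soft rounding gives a ranking guarantee without the cell assumption and without a posterior density. Combined with local interpolation, it attains the optimal order of resolution from grid values. Like the earlier guarantee, our results concern exact information scores and do not bound Monte Carlo error. Theorems 2 and 3 require smoothness and quadratic growth, which we have not verified for particular auction models. The lower bound concerns evaluation points fixed in advance. An adaptive optimizer may achieve a smaller $\delta$, and Theorem 1 then applies to its output.

## A ADDITIONAL THEORETICAL ANALYSIS

### A.1 Proof of Theorem 1

We record the properties of the rounding rule, prove the two sides of (2), and then estimate $\omega$. If $r=\delta=0$, then $W$ is a function of $Z$ and $U-U_W=I(Z;Y\mid W)=\omega$, so (2) holds. In proving (2), we may therefore assume $r>0$. Put $\kappa=\pi\delta/(4r)$, so that $\eta=2\sqrt d\,\kappa$.

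**The rounding rule.** The open transition intervals in a coordinate are separated by at least $\rho-2r\ge2\delta$. Fix $z$. As $x_j$ ranges within $\delta$ of $z_j$, the rounded coordinate therefore takes at most two values. Their probabilities are $\cos^2\alpha_j(x_j)$ and $\sin^2\alpha_j(x_j)$, where $\alpha_j\in[0,\pi/2]$ and $|\alpha_j(x_j)-\alpha_j(z_j)|\le\kappa$. It follows that $\sum_i\bar K(z,i)\le2^d$. It also follows that, for $|x-z|_\infty\le\delta$,
$$\sum_i\Big(\sqrt{K(x,i)}-\sqrt{K(z,i)}\Big)^2=2-2\prod_j\cos\big(\alpha_j(x_j)-\alpha_j(z_j)\big)\le d\kappa^2=\frac{\eta^2}4.\tag{4}$$

**Spurious information.** The chain rule, data processing and the independence of the rounded coordinates given $X$ yield
$$U_W-U\le I(W;Y\mid Z)\le I(W;X\mid Z)\le\sum_jI(W_j;X_j\mid Z).$$
Condition on $Z$. The angle $\alpha_j(X_j)$ lies in an interval $[a_0,a_1]\subset[0,\pi/2]$ of length at most $2\kappa$. Put $v=\sin^2\alpha_j(X_j)$, $v_0=\sin^2a_0$, $v_1=\sin^2a_1$ and $\bar v=\mathbb Ev$.

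If $\bar v\in\{0,1\}$, the information is zero. Otherwise, bound KL divergence by $\chi^2$ divergence and use $\mathbb E(v_1-v)(v-v_0)\ge0$. This gives
$$I(W_j;X_j)\le\frac{\operatorname{Var}v}{\bar v(1-\bar v)}\le\frac{(v_1-\bar v)(\bar v-v_0)}{\bar v(1-\bar v)}=1-\frac{v_0v_1}{\bar v}-\frac{(1-v_0)(1-v_1)}{1-\bar v}.$$
By Cauchy–Schwarz, the last two fractions sum to at least
$$\Big(\sqrt{v_0v_1}+\sqrt{(1-v_0)(1-v_1)}\Big)^2=\cos^2(a_1-a_0).$$
Each coordinate thus contributes at most $\sin^2(a_1-a_0)\le4\kappa^2$. Hence $U_W-U\le\eta^2$.

**Lost information.** Fix $(q_i)$ for which the sum defining $\omega$ has a finite value $\Psi$. Since $U<\infty$, we have $P_Z\ll P_Y$ almost surely. We may therefore take densities with respect to $P_Y+\sum_iq_i$. Terms with $\bar K(Z,i)=0$ are omitted below. Define
$$u_i=\sqrt{\frac{q_i(Y)}{p(Y\mid Z)}},\qquad \psi_i=-2\log u_i-2(1-u_i)\ge0,$$
$$D_i=\mathrm{KL}(P_Z\|q_i),\qquad H_i=\int\Big(\sqrt{p(y\mid Z)}-\sqrt{q_i(y)}\Big)^2.$$
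Direct integration gives
$$\mathbb E[2(1-u_i)\mid Z]=H_i,\qquad \mathbb E[\psi_i\mid Z]=D_i-H_i,\qquad \mathbb E[(1-u_i)^2\mid Z]\le H_i\le D_i.\tag{5}$$
Nonnegativity of $\mathrm{KL}(P_{Y\mid W}\|q_W)$, as in the variational bound of Barber and Agakov (2003), gives
$$\begin{aligned}
U-U_W&\le\sum_i\mathbb E\big[K(X,i)(-2\log u_i)\big]\\
&=\sum_i\mathbb E[K(X,i)\psi_i]+\sum_i\mathbb E[K(Z,i)\,2(1-u_i)]+2\sum_i\mathbb E\big[(K(X,i)-K(Z,i))(1-u_i)\big].
\end{aligned}$$
Since $\psi_i\ge0$, we may replace $K(X,i)$ by $\bar K(Z,i)$ in the first sum and then condition on $Z$. That sum is at most $\sum_i\mathbb E[\bar K(Z,i)(D_i-H_i)]$. The second sum equals $\sum_i\mathbb E[K(Z,i)H_i]\le\sum_i\mathbb E[\bar K(Z,i)H_i]$. Together they are at most $\Psi$.

For the third term, use
$$|K(X,i)-K(Z,i)|\le2\sqrt{\bar K(Z,i)}\,\Big|\sqrt{K(X,i)}-\sqrt{K(Z,i)}\Big|.$$
Cauchy–Schwarz, (4) and (5) bound it by $4(\eta/2)\sqrt\Psi$. Taking the infimum over $(q_i)$ proves (2). Applying its lower bound to $e$ and its upper bound to $e'$ proves (3).

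**Bounds on $\omega$.** Let $B_i$ be the intersection of $\mathcal Z$ with the closed cube of side $\ell$ centered at $i$. Then $\bar K(\cdot,i)\le\mathbf 1_{B_i}$ and $\sum_i|B_i|\le|\mathcal Z|(\ell/\rho)^d$. Since $\ell\le2\rho$, Lebesgue-almost every point lies in at most $2^d$ of these boxes. If $r=\delta=0$, both this multiplicity and $\sum_i\bar K(z,i)$ equal one.

Under (R1), take $q_i=P_{z_i}$, where $z_i\in B_i$ belongs to the set in (R1). Boxes missing that set contribute nothing. Each relevant divergence is at most $dL^2\ell^2$, which proves the first bound in (a).

In the remaining cases, take $q_i$ to be the law of $Y$ given $Z\in B_i$. Write $\operatorname{Ent}_B(p)=\int_Bp\log(p/\bar p)$, where $\bar p$ is the mean of $p$ on $B$. Mutual information is at most the expected divergence of the posterior from any fixed law. Using the uniform law on $B_i$, we get
$$\omega\le\sum_i\mathbb P(Z\in B_i)\,I(Z;Y\mid Z\in B_i)\le\sum_i\mathbb E\operatorname{Ent}_{B_i}\big(p(\cdot\mid Y)\big).\tag{6}$$
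The sharp log-Sobolev inequality on an interval (Ghang et al., 2014), tensorized as in Cont and Heidari (2026, Lemma 5.4), states that
$$\operatorname{Ent}_B(p)\le\frac{2\ell^2}{\pi^2}\int_B|\nabla\sqrt p|^2$$
for any box $B$ with sides at most $\ell$ and any $\sqrt p\in H^1(B)$. With (6), this proves the second bound in (a). Under (D), $|\nabla\sqrt p|^2\le G^2/(4m)$, so it also proves (b) with constant $1/(2\pi^2)$.

For the constant $d/24$, we follow Anonymous (2026). Let $b$ be the center of $B$. Taylor's theorem for $t\log t$ gives
$$\operatorname{Ent}_B(p)\le\frac1{2m}\int_B(p-\bar p)^2\le\frac1{2m}\int_B(p-p(b))^2\le\frac{dG^2\ell^2|B|}{24m}.$$
Finally, without a lower bound and for $\bar p>0$,
$$\operatorname{Ent}_B(p)\le\int_B\frac{(p-\bar p)^2}{\bar p}\le|B|\,\frac{(\max_Bp-\bar p)(\bar p-\min_Bp)}{\bar p}\le|B|\,G\sqrt d\,\ell.$$
Substituting these estimates in (6) completes (b) and (c). ∎

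### A.2 Proofs of Theorem 2 and Corollary 1

We first locate the optimum from grid values. The constant $C$ may change from line to line.

**Lemma 1.** *Let $f\in\mathcal F_s(\mu,\beta)$ have maximizer $z$. Every grid maximizer $x$ satisfies $|x-z|\le Rh$, where $R=R(d,\mu,\beta)$. If $n\ge k+1$, the grid values determine a point $X\in\mathcal Z$ with $|X-z|\le C_0h^{s-1}$, where $C_0=C_0(d,s,\mu,\beta)$.*

*Proof.* Put $g=\nabla f(z)$ and $x'=Q_h(z)$. Let $v$ agree with $x'-z$ in the coordinates where $z_j\in\{0,1\}$, and vanish in the others. Since $g_j=0$ in those other coordinates, $g\cdot(x'-z)=g\cdot v$. Also, $|v|_\infty\le h/2$, so $x-v\in\mathcal Z$. With $D=|x-v-z|$, the Lipschitz bound on the gradient gives
$$f(x)\le f(x-v)+g\cdot v+\beta|v|(D+|v|),\qquad f(x')\ge f(z)+g\cdot v-\beta dh^2/8.$$
Since $f(x)\ge f(x')$,
$$\tfrac\mu2D^2\le f(z)-f(x-v)\le\beta|v|(D+|v|)+\beta dh^2/8.$$
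Thus $D\le Ch$, which proves the first claim.

Choose a block of $(k+1)^d$ consecutive grid points containing $x$. Let $\hat f$ interpolate $f$ on this block, with degree at most $k$ in each variable. Let $X$ maximize $\hat f$ on the convex set $N=\{u\in\mathcal Z:|u-x|\le Rh\}$, which contains $z$.

Let $T$ be the Taylor polynomial of $f$ at $x$ of total degree $k$. Then $|f-T|\le Ch^s$ on the block, and $|\nabla(f-T)|\le Ch^{s-1}$ on $N$. The polynomial $\hat f-T$ interpolates $f-T$. Rescaling by $h$ and using equivalence of norms on a finite-dimensional space gives $|\nabla(\hat f-T)|\le Ch^{s-1}$ on $N$. Since $\hat f(X)\ge\hat f(z)$,
$$\tfrac\mu2|X-z|^2\le f(z)-f(X)\le(\hat f-f)(X)-(\hat f-f)(z)\le Ch^{s-1}|X-z|.\qquad∎$$

**Proof of (a).** Take $\delta=C_0h^{s-1}$. Choose $c$ so small that $n\ge k+1$ and $L\delta\le1/64$. Set $\rho=1/\lceil\sqrt{L/\delta}\,\rceil$ and $r=\rho/4$. Then
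$$\tfrac12\sqrt{\delta/L}\le\rho\le\sqrt{\delta/L},\qquad \delta\le\rho/4.$$
Theorem 1 applies with $\omega\le CL^2\rho^2\le CL\delta$ and $\eta^2\le C\delta^2/\rho^2\le CL\delta$. Now use (3).

**Proof of (b).** Keep the same $\delta$, and take $\rho=h$ and $r=h/4$. For $s\ge3$ and small $h$, we have $\delta\le h/4$, $\eta\le Ch$ and $\omega\le CL^2h^2$. For $s>3$, take $r=h^{(s-1)/2}$ instead. Then $\ell/\rho\to1$ and $\eta=o(h)$, so Theorem 1(b) gives the stated constant.

**Proof of (c).** We construct perturbations that vanish at the evaluation points, and use them to change which experiment is informative. Let $\mathcal P$ be the evaluation set.

*Step 1: perturbations.* If $\mathcal P=\Lambda_h$, let $\Omega=\mathcal Z$. For $z\in\Omega$, put
$$b_z(u)=\frac h{2\pi}\left[\sin\frac{2\pi(u_1-z_1)}h-\sin\frac{2\pi(h/2-z_1)}h\right].$$
If $\mathcal P$ is an arbitrary set of $n^d$ points, tile $\mathcal Z$ by cubes of side $h/2$. At least half have no point of $\mathcal P$ in their interior. Let $\Omega$ be the union of their central cubes of side $h/6$, and put
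$$b_z(u)=(u_1-z_1)\,\chi\big(6(u-z)/h\big).$$
Here $\chi$ is a fixed smooth function supported in the open unit ball, with $\chi(0)=1$.

In both cases, $|\Omega|\ge3^{-d}/2$. For $z\in\Omega$, the function $b_z$ vanishes on $\mathcal P$ and has $\nabla b_z(z)=(1,0,\dots,0)$. Its derivatives of order $j$ are bounded by $C_jh^{1-j}$. Hence its $k$th derivative has $(s-k)$-Hölder constant at most $Ch^{1-s}$.

*Step 2: the common model.* Put $\lambda_0=c_1\sqrt{h^{s-1}/L}$, where $c_1=c_1(d,s)\le1/6$ will be small. Then $\lambda_0\le1$, and $\lambda_0\le h/6$ if $s\ge3$. In either case, we can choose $\lambda\in[\lambda_0/2,\lambda_0]$ so that $\Omega$ is a union of cells of a grid of mesh $\lambda$.

On each such cell, let $\varphi$ be the rescaled copy of
$$\sin(2\pi u_1)\prod_{j\ge2}\sin(\pi u_j),\qquad u\in[0,1]^d.$$
Set $\varphi=0$ elsewhere. Then $|\varphi|\le1$, $\varphi$ is $(2\pi\sqrt d/\lambda)$-Lipschitz, and $\int\varphi^2=2^{-d}|\Omega|$. Its integral across a cell in the first coordinate is zero. Put $a=L\lambda/(8\pi\sqrt d)$, which is at most $1/4$ when $Lh^{s-1}\le1$.

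Let $\theta=(V,S_1,S_2)$, where $S_1,S_2$ are independent fair signs. Given the signs, let $V$ have density $1+a(S_1+S_2)\varphi$. Experiment $e_j$ reveals $S_j$.

*Step 3: the two optima.* In problem $j\in\{1,2\}$, condition on the signs and on $V_2,\dots,V_d$. Apply to $V_1$ the increasing map that carries the one-dimensional density $1+a(S_1+S_2)\varphi$ to $1+2aS_j\varphi$. Keep the other coordinates, and call the result $Z$. Given the signs, $Z$ has density $1+2aS_j\varphi$ on $\mathcal Z$.

Both one-dimensional densities are at least $1/2$. Their distribution functions differ by at most $2a\lambda$, and they agree at cell boundaries and outside $\Omega$. Hence the map preserves each cell, fixes points outside $\Omega$, and satisfies
$$|Z-V|\le4a\lambda\le L\lambda^2\le c_1^2h^{s-1}.$$
Define
$$f_\theta(u)=-|u-V|^2+2(Z_1-V_1)\,b_Z(u),$$
omitting the last term if $V\notin\Omega$. For small $c_1$, that term has Hessian norm at most one, and its $k$th derivative has Hölder constant at most one. Therefore $-3I\preceq\nabla^2f_\theta\preceq-I$. Since $\nabla f_\theta(Z)=0$, the function lies in $\mathcal F_s(1,3)$ and has maximizer $Z$. On $\mathcal P$, it equals $-|u-V|^2$ in both problems.

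*Step 4: the gap.* In problem $j$, the posterior densities are $1\pm2a\varphi$ under $e_j$, and $1$ under the other experiment. So (D) holds with $m=1/2$ and $G=L/2$, and the other experiment has value zero. The variable $Z$ is uniform, and $\mathbb E[S_j\mid Z]=2a\varphi(Z)$. Pinsker's inequality gives
$$U(e_j)\ge\tfrac12\int(2a\varphi)^2=2^{1-d}a^2|\Omega|\ge c'Lh^{s-1}.\qquad∎$$

**Proof of Corollary 1.** Given $z$ and the history $(e_\tau,y_\tau)_{\tau<t}$, the next outcome has density
$$\frac{\int p(y\mid e,z,w)\,p(w\mid z)\prod_{\tau<t}p(y_\tau\mid e_\tau,z,w)\,dw}{\int p(w\mid z)\prod_{\tau<t}p(y_\tau\mid e_\tau,z,w)\,dw}.$$
Replacing $z$ by $z'$ changes each integral by a factor of at most $\exp((L_0+tL_1)|z-z'|)$. Thus $g=\log(dP_z/dP_{z'})$ satisfies $|g|\le L|z-z'|$. Hoeffding's lemma gives
$$0=\log\mathbb E_{P_z}\exp(-g)\le-\mathrm{KL}(P_z\|P_{z'})+\tfrac12L^2|z-z'|^2.$$
If the likelihood does not depend on $w$, the displayed density is $p(y\mid e,z)$, and the same argument applies with $L=L_1$. ∎

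### A.3 Proof of Theorem 3

Near its maximum, the objective is almost quadratic. Its grid maximizer is therefore usually the nearest grid point in the norm defined by its Hessian.

Let $\mathcal A$ be the set of symmetric matrices $a$ with $\mu I\preceq a\preceq\beta I$. It contains $A_\theta$ whenever $Z$ is interior. Extend $\Lambda_h$ periodically to $\mathbb R^d$. Let $N_a(z)$ be the point of this extension nearest to $z$ in the norm $|v|_a=(v^\top av)^{1/2}$. Up to null sets, $N_a^{-1}(x)$ is symmetric about $x$ and has volume $h^d$, since its translates tile space. Enlarge the constant of Lemma 1 so that $R\ge\sqrt d$ and $|N_a(z)-z|\le Rh$ for all $a\in\mathcal A$.

**Lemma 2.** *For $a\in\mathcal A$ and $\varepsilon\ge0$, there is a set $E(a,\varepsilon)$, occupying a fraction at most $C(\varepsilon+h)$ of every cell, with the following property. If $Z\notin E(a,\varepsilon)$, $\operatorname{dist}(Z,\partial\mathcal Z)>Rh$ and $\|A_\theta-a\|\le\varepsilon$, then $\tilde Z=N_a(Z)$.*

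*Proof.* Put $z=Z$, $x=\tilde Z$ and $x'=N_a(z)$. Both $x$ and $x'$ are grid points within $Rh$ of $z$, and $f_\theta(x)\ge f_\theta(x')$. Taylor's theorem gives
$$0\le|x-z|_a^2-|x'-z|_a^2\le C(\varepsilon+h)h^2.\tag{7}$$
If $x\ne x'$, the middle expression is affine in $z$, with gradient of norm at least $2\mu h$. Thus (7) confines $z$ to a slab of width $C(\varepsilon+h)h$.

Let $E(a,\varepsilon)$ consist of the points $z$ that satisfy (7) for some pair of distinct lattice points within $Rh$ of $z$. Only boundedly many pairs are relevant to each cell, which gives the volume bound. ∎

**Proof of (a).** Mutual information is the supremum of its values over finite quantizations. So there are finite-valued functions $Y'$ of $Y$ for which $I(\theta;Y\mid Y')=I(\theta;Y)-I(\theta;Y')$ is arbitrarily small. For every function $V$ of $\theta$,
$$0\le I(V;Y)-I(V;Y')\le I(\theta;Y\mid Y').$$
It therefore suffices to treat finite-valued $Y$.

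Fix $\varepsilon>0$, and let $A'$ be the point nearest to $A_\theta$ in a finite $\varepsilon$-net of $\mathcal A$. Let $p_{a,y}$ be the subprobability density of $Z$ on the event $\{A'=a,Y=y\}$. Its cell averages converge to it in $L^1$, so
$$\limsup_{h\to0}\int_{E(a,\varepsilon)}p_{a,y}\le C\varepsilon\int p_{a,y}.$$
The probability that $Z$ is within $Rh$ of the boundary tends to zero. Lemma 2 now gives
$$\limsup_{h\to0}\mathbb P\big(\tilde Z\ne N_{A'}(Z)\big)\le C\varepsilon.\tag{8}$$

Let $\xi$ be independent and uniform on $(-h/2,h/2)^d$. The operator taking the density of $Z$ to that of $N_a(Z)+\xi$ is an $L^1$ contraction. Its value at a point is an average over a set within distance $O(h)$ of that point. It therefore converges to the identity in $L^1$ on continuous compactly supported functions, and hence on all of $L^1$.

Apply this to each $p_{a,y}$, use (8), and let $\varepsilon\to0$. We find that $(\tilde Z+\xi,Y)\to(Z,Y)$ in total variation.

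For $Y$ in a finite set $\mathcal Y$, conditional entropy is continuous under this convergence. Indeed, its integrand $\sum_yp(v,y)\log(p(v)/p(v,y))$ is continuous in the vector $(p(v,y))_y$ and lies between $0$ and $p(v)\log|\mathcal Y|$. Generalized dominated convergence thus applies. Since $\tilde Z+\xi$ determines $\tilde Z$, we conclude that $I(\tilde Z;Y)=I(\tilde Z+\xi;Y)\to I(Z;Y)$.

**Proof of (b).** Write $Q=Q_h(Z)$. Almost surely $Z$ is interior, and Taylor's theorem gives
$$\sum_j(A_\theta)_{jj}\big[(\tilde Z_j-Z_j)^2-(Q_j-Z_j)^2\big]\le Ch^3.$$
Every term is nonnegative. If $\tilde Z_j\ne Q_j$, the $j$th term is at least $2\mu h\operatorname{dist}(Z_j,h\mathbb Z)$. Hence $\tilde Z\ne Q$ only when $Z$ is within $Ch^2$ of a cell face.

Work either unconditionally or given $Y=y$. In both cases, the logarithm of the density of $Z$ is $(G/m)$-Lipschitz. Let $\nu$ and $\tilde\nu$ be the mass functions of $Q$ and $\tilde Z$. The exceptional set occupies a fraction $O(h)$ of each cell, and the density changes by a bounded factor over distances $O(h)$. Therefore
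$$\mathbb P(\tilde Z\ne Q)\le Ch,\qquad |\tilde\nu(x)-\nu(x)|\le Ch\,\nu(x).$$
Translating one cell onto another also gives $|\log\nu(Q)-\log\nu(\tilde Z)|\le(G/m)|Q-\tilde Z|\le Ch$. Bounding KL divergence by $\chi^2$ divergence, we obtain
$$|H(\tilde Z)-H(Q)|=\left|\mathbb E\log\frac{\nu(Q)}{\nu(\tilde Z)}-\mathrm{KL}(\tilde\nu\|\nu)\right|\le Ch^2.$$
Thus $|U_{\tilde Z}-U_Q|\le Ch^2$. Theorem 1(b) with $r=\delta=0$ gives $|U_Q-U|\le Ch^2$.

**Proof of (c).** For $x\in\Lambda_h$, let $C_x(w)$ be the set of $z$ for which $f_{(z,w)}$ has grid maximizer $x$. Let $D_x(w)=N_a^{-1}(x)$ with $a=A_{(x,w)}$. Both sets lie within $Rh$ of $x$.

Let $B_x\subset\mathbb R^d$ be the ball of radius $4Rh$ about $x$. These balls have bounded overlap. Let $\bar p_x$ be the mean of $p_0$ on $B_x$, and put
$$\varepsilon_x=h\int_{B_x}(p_0+|\nabla p_0|).$$
We omit points with $\bar p_x=0$, since they contribute nothing. The $L^1$ Poincaré inequality gives $\int_{B_x}|p_0-\bar p_x|\le C\varepsilon_x$.

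Put $t(z)=p(w,y\mid z)/p(w,y\mid x)$, which is $1+O(h)$ on $C_x(w)$. We claim that, uniformly in $w$ and $y$,
$$\big\|p_0\,t\,\mathbf 1_{C_x(w)}-\bar p_x\mathbf 1_{D_x(w)}\big\|_1\le C\varepsilon_x.\tag{9}$$
If $\operatorname{dist}(x,\partial\mathcal Z)>2Rh$, Lemma 2 with $\varepsilon=MRh$ gives $|C_x(w)\,\triangle\,D_x(w)|\le Ch^{d+1}$. Replacing $t$ by $1$, then $p_0$ by $\bar p_x$, and then $C_x$ by $D_x$ costs at most $C\varepsilon_x$ each time. Otherwise, $p_0$ vanishes on a fixed fraction of $B_x$. The Poincaré bound then gives $\int_{B_x}p_0\le C\varepsilon_x$, and (9) follows directly.

Set $b_x(w,y)=\int_{C_x(w)}p_0t$ and $m_x=h^d\bar p_x$. By (9), together with the volume and symmetry of $D_x(w)$,
$$|b_x-m_x|\le C\varepsilon_x,\qquad\left|\int_{C_x(w)}(x-z)\,p_0(z)t(z)\,dz\right|\le Ch\varepsilon_x.\tag{10}$$

Let $g(z,y)=\log p(y\mid z)$. Differentiating under the integral over $w$ bounds its gradient by $M$ and its Hessian by $M+M^2$. We have the identity
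$$U_{\tilde Z}-U=\mathbb E\big[g(\tilde Z,Y)-g(Z,Y)\big]+\sum_x\mathbb P(\tilde Z=x)\,\mathrm{KL}\big(P_{Y\mid\tilde Z=x}\,\|\,P_x\big).\tag{11}$$
Write $\mathbb E_x$ for integration against $p(w,y\mid x)$. By Taylor's theorem, the first term of (11) is
$$\sum_x\mathbb E_x\left[\nabla g(x,y)\cdot\int_{C_x(w)}(x-z)\,p_0(z)t(z)\,dz\right]+O(h^2).$$
By (10), its absolute value is at most $Ch\sum_x\varepsilon_x+Ch^2\le C(1+\sqrt{J_0})h^2$.

The second term of (11) is nonnegative. On the event $\{\tilde Z=x\}$, the pair $(w,Y)$ has subprobability density $b_x(w,y)p(w,y\mid x)$. By data processing, the summand at $x$ is at most
$$\mathbb E_x\Big[b_x\log\frac{b_x}{\mathbb E_xb_x}\Big]\le\mathbb E_x\Big[b_x\log\frac{b_x}{m_x}-b_x+m_x\Big]\le\frac{\mathbb E_x(b_x-m_x)^2}{m_x}\le\frac{C\varepsilon_x^2}{m_x}.$$
Since $m_x$ is a fixed multiple of $\int_{B_x}p_0$, Cauchy–Schwarz gives
$$\frac{\varepsilon_x^2}{m_x}\le Ch^2\int_{B_x}\big(p_0+4|\nabla\sqrt{p_0}|^2\big).$$
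Summing over $x$ bounds the second term of (11) by $C(1+J_0)h^2$. ∎
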